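\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\E}[1]{\mathbf{E}\left[ {#1} \right]}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\condbar}{\,|\,}
\newcommand{\Lbar}{\overline{L}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\DeclareMathOperator*{\argmax}{argmax}

\title{\LARGE \bf A short proof of likelihood convergence for data-driven dynamical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Probabilistic sequence models are usually trained by maximum likelihood, and their predictions may depend on the whole observed past. L{\o}vland, Grimstad and Imsland state that the average log-likelihood of such models converges almost surely and uniformly in the parameter, provided the data are ergodic stationary and the models are regular and forget exponentially fast. We give a short, self-contained proof of their theorem under its original assumptions. The proof compares the likelihood of a dataset with that of the same dataset without its first observation. It uses no ergodic theorem or law of large numbers, no covariance estimate and no extension of the data to negative times. Its strongest tool is dominated convergence. It also repairs the original argument, which rests on a covariance bound that fails for a two-state example.
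\end{abstract}

\section{Introduction}
Recurrent networks and state-space models predict the next output of a system from everything observed so far. When such a model is fitted to a single trajectory, a basic question is whether the training objective settles down as the trajectory grows. Even for stationary data, the ergodic theorem does not answer this directly, since each term of the objective conditions on a history of a different length.

The main theorem of L{\o}vland, Grimstad and Imsland \cite[Theorem~1]{lovland2024} gives a positive answer for controlled systems on general observation spaces. Our aim is to prove it with as little machinery as possible.

The usual strategy is to approximate each term of the objective by a stationary one, apply a limit theorem, and control the error. We work with the total log-likelihood instead, and ask how it changes when the \textit{first} observation is deleted. For a model which forgets, this change converges as the dataset grows. That is all that a classical running-maximum proof of the ergodic theorem needs, so this proof can be applied to the log-likelihood itself. No approximation error is then left to control.

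\subsection{Structure of paper}
Section~\ref{sec:related} compares the argument with earlier ones. Sections~\ref{sec:problem} and~\ref{sec:assumptions} recall the setting of \cite{lovland2024}, and Section~\ref{sec:convergence} states the theorem. Two examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes. The complete proof is in the Appendix.

\subsection{Notation}
Time runs over $t = 1, 2, \dots$, and $X_{s:t}$ stands for $(X_s, \dots, X_t)$, which is empty if $s > t$. Random variables are regarded as functions of the data trajectory, whose law is $\Prob$. The \textit{shift} $\tau$ deletes the first observation of a trajectory. Thus, $X \circ \tau$ is the quantity $X$ computed from the data which start at time $2$. Relations between random variables are understood to hold almost surely (a.s.).

\section{Related work}
\label{sec:related}
Three lines of work are close to ours.

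\paragraph{Covariance bounds}
Following Ljung \cite{ljung1978} and van Handel \cite{vanhandel2008}, the proof in \cite{lovland2024} shows that the expected log-likelihoods form a Cauchy sequence, argues that their covariances decay exponentially, and quotes a strong law for weakly correlated variables \cite{lyons1988}. The covariance step treats functions of disjoint blocks of data as independent. The assumptions do not imply this, and Section~\ref{sec:periodic} shows that the resulting bound can fail. Of that proof we keep only the standard covering argument which turns pointwise into uniform convergence.

\paragraph{Conditioning on the infinite past}
The simplest valid route that we know from the likelihood literature goes back to Baum and Petrie \cite{baum1966}; see \cite[Section~4]{douc2004} for a modern version. Adapted to the present setting, it has four parts before the covering argument: (i) extend the data to negative times, (ii) construct the log-likelihood given the infinite past as a limit, (iii) apply Birkhoff's ergodic theorem to this limit, and (iv) show that the accumulated approximation error is a.s.\ negligible. Our Step~1 is a counterpart of (ii). Parts (i) and (iv) disappear, and our Step~2 is no longer than a textbook proof of the theorem quoted in (iii).

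\paragraph{Ergodic theory}
Comparing a running maximum with its shift is an idea of Garsia \cite{garsia1965}. Step~2 is modelled on the proof of Birkhoff's theorem in \cite[Theorem~4.1.2]{katok1995}, which combines this idea with dominated convergence. Differences such as our (\ref{eq:g}) are familiar from proofs of the Shannon--McMillan--Breiman theorem and from subadditive ergodic theory \cite{karlsson1999}. Given Step~1, the conclusion of Step~2 is an instance of Maker's ergodic theorem \cite{maker1940} (see also Breiman \cite{breiman1957}), which is usually deduced from Birkhoff's by a further truncation argument. We therefore claim no new ergodic theorem, and we use none of these results. Our contribution is to observe that the running-maximum argument applies directly to the objective of \cite{lovland2024}.

\section{Problem statement}
\label{sec:problem}

\subsection{Dataset}
The data are the first $T$ terms of a process $\{U_t, Y_t\}$ of inputs and outputs, with values in arbitrary measurable spaces. The inputs may be generated by feedback from the outputs.

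\subsection{Model class}
A model $q_\theta$ takes a finite record of inputs and outputs, of any length, and returns a density or mass function for the next output. It is measurable in the record and the output. The parameter $\theta$ ranges over a subset $\Theta$ of a normed space, and different parameters may give the same model.

\subsection{Objective function}
The log-likelihood at time $t$ and its average are
\begin{align}
    \ell_t(\theta) &= \log q_\theta(Y_t \condbar U_{1:t-1}, Y_{1:t-1}), \\
    L_T(\theta) &= \frac{1}{T} \sum_{t=1}^T \ell_t(\theta).
\end{align}
A maximum likelihood estimator $\hat\theta_T$ is any maximizer of $L_T$ over $\Theta$.

\subsection{Goal}
We want to show that $L_T$ converges uniformly to a deterministic function $\Lbar$, so that $\hat\theta_T$ approaches the maximizers of $\Lbar$.

\section{Assumptions}
\label{sec:assumptions}
The assumptions and their labels are those of \cite{lovland2024}. The process $\{U_t, Y_t\}$ is \textit{stationary}: $\tau$ preserves $\Prob$, so that $\E{X \circ \tau} = \E{X}$ for integrable $X$. It is also \textit{ergodic}: an event $A$ which agrees with $\tau^{-1}A$ up to a null set has probability $0$ or $1$.

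\subsection{Stability}
Giving the model only the last $s$ observations yields
\begin{equation}
    \ell_{t,s}(\theta) = \log q_\theta(Y_t \condbar U_{t-s:t-1}, Y_{t-s:t-1}).
\end{equation}
Stability means that there are $C < \infty$ and $0 < \lambda < 1$ with
\begin{equation}
\label{eq:S1} \tag{S1}
    \E{|\ell_t(\theta) - \ell_{t,s}(\theta)|^2} \leq C \lambda^s
\end{equation}
whenever $0 < s < t$ and $\theta \in \Theta$. We will need this only when a single observation is withheld. In that case, the definitions give
\begin{equation}
\label{eq:shift}
\begin{split}
    \ell_t(\theta) \circ \tau
    &= \log q_\theta(Y_{t+1} \condbar U_{2:t}, Y_{2:t}) \\
    &= \ell_{t+1,t-1}(\theta).
\end{split}
\end{equation}

\subsection{Regularity}
There is a constant $K < \infty$ such that, outside one null set,
\begin{equation}
\label{eq:R1} \tag{R1}
    |\ell_t(\theta) - \ell_t(\theta')| \leq K \|\theta - \theta'\|
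\end{equation}
for every $t$ and all $\theta, \theta' \in \Theta$. In addition,
\begin{equation}
\label{eq:R2} \tag{R2}
    \E{\sup_{\theta \in \Theta} \ell_t^2(\theta)} < \infty \quad \text{for every } t.
\end{equation}

\section{Convergence}
\label{sec:convergence}
The following is Theorem~1 of \cite{lovland2024}.

\begin{thm}
\label{thm:main}
Let $\Theta$ be compact, let $\{U_t, Y_t\}$ be ergodic stationary, and let (\ref{eq:S1}), (\ref{eq:R1}) and (\ref{eq:R2}) hold. Then, for every $\theta \in \Theta$, the limits
\begin{equation}
\label{eq:limit}
    \Lbar(\theta) := \lim_{T \to \infty} \E{L_T(\theta)} = \lim_{t \to \infty} \E{\ell_t(\theta)}
\end{equation}
exist, are finite and agree. Moreover,
\begin{equation}
\label{eq:uniform}
    \sup_{\theta \in \Theta} |L_T(\theta) - \Lbar(\theta)| \to 0 \quad \textup{a.s.}
\end{equation}
\end{thm}

\begin{proof}
See the Appendix.
\end{proof}

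Convergence of the estimator \cite[Corollary~1]{lovland2024} follows in the usual way.

\begin{cor}
In the setting of Theorem~\ref{thm:main}, the distance from $\hat\theta_T$ to the set $\argmax_{\theta \in \Theta} \Lbar(\theta)$ tends to zero a.s.
\end{cor}

\begin{proof}
Since $\hat\theta_T$ maximizes $L_T$, we have $\Lbar(\hat\theta_T) \geq \sup_\Theta \Lbar - 2 \sup_\Theta |L_T - \Lbar|$. The function $\Lbar$ is continuous by (\ref{eq:R1}) and (\ref{eq:limit}). Hence, by (\ref{eq:uniform}), every limit point of $\{\hat\theta_T\}$ maximizes $\Lbar$. Compactness of $\Theta$ gives the claim.
\end{proof}

\section{Examples}
\label{sec:examples}
The first example shows what any proof of Theorem~\ref{thm:main} has to accomplish. The second shows why the covariance bound of \cite{lovland2024} cannot be kept.

\subsection{Memoryless model of binary data}
Let $U_t = 0$, and let $\{Y_t\}$ be any ergodic stationary process in $\{0,1\}$. Take a single model, which ignores the past and gives the output $1$ probability $2/3$. Then
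\begin{equation}
    \ell_t = \ell_{t,s} = Y_t \log 2 - \log 3,
\end{equation}
so all assumptions hold. Theorem~\ref{thm:main} now says that $\frac{1}{T}\sum_{t=1}^T Y_t \to \E{Y_1}$ a.s., which is Birkhoff's theorem for indicator functions of an ergodic system. Every proof must therefore either quote or establish a result of at least this strength. Ours establishes it in Step~2.

\subsection{Periodic Markov chain}
\label{sec:periodic}
In the previous example, let $Y_1$ be a fair coin flip and let $Y_{t+1} = 1 - Y_t$. The shift exchanges the two equally likely trajectories, so the process is ergodic stationary. However,
\begin{equation}
    \operatorname{Cov}(\ell_t, \ell_{t+k}) = \tfrac{1}{4} (-1)^k (\log 2)^2
\end{equation}
does not tend to zero as $k \to \infty$. This contradicts the exponential bound in Step~2 of the proof in \cite{lovland2024}. The theorem itself is unaffected.

\section{Concluding remarks}
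\label{sec:conclusion}
The convergence theorem of \cite{lovland2024} follows from one property of a forgetting model: the effect of the first observation on the total log-likelihood converges, with an integrable bound. As a by-product, the proof needs less than the theorem assumes. Its three steps remain valid if (\ref{eq:S1}) and (\ref{eq:R2}) are replaced by
\begin{equation}
    \E{|\ell_1(\theta)|} + \sum_{t \geq 1} \E{|\ell_{t+1}(\theta) - \ell_t(\theta) \circ \tau|} < \infty
\end{equation}
for each $\theta$, which says exactly that the variable $G$ in (\ref{eq:G}) is integrable. Second moments are thus unnecessary, and forgetting need be neither exponential nor uniform in $\theta$.

\appendices
\section{Proof of Theorem \ref{thm:main}}
In Steps 1 and 2, the parameter $\theta$ is fixed and left out of the notation. Let $S_0 = 0$ and $S_T = \ell_1 + \dots + \ell_T$, and define
\begin{equation}
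\label{eq:g}
    g_T := S_T - S_{T-1} \circ \tau, \qquad T \geq 1.
\end{equation}
This is the log-likelihood of the dataset minus that of the dataset without its first observation. All these variables are integrable by (\ref{eq:R2}).

\paragraph{Step 1 -- The limit $\Lbar(\theta)$}
By (\ref{eq:shift}),
\begin{equation*}
    g_{T+1} - g_T = \ell_{T+1} - \ell_T \circ \tau = \ell_{T+1} - \ell_{T+1,T-1},
\end{equation*}
so (\ref{eq:S1}) gives $\E{|g_{T+1} - g_T|} \leq (C\lambda^{T-1})^{1/2}$ for $T \geq 2$. Hence
\begin{equation}
\label{eq:G}
    G := |g_1| + \sum_{T \geq 1} |g_{T+1} - g_T|
\end{equation}
is integrable. Consequently $g_T$ converges a.s.\ to some $g$, and $|g_T| \leq G$. By stationarity and dominated convergence,
\begin{equation*}
    \E{\ell_T} = \E{g_T} \to \E{g} =: \Lbar.
\end{equation*}
The averages $\E{L_T}$ of this sequence have the same limit, which proves (\ref{eq:limit}).

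\paragraph{Step 2 -- Pointwise convergence}
Fix $c > \Lbar$ and put $Z_T = S_T - cT$. Then (\ref{eq:g}) reads
\begin{equation}
\label{eq:recursion}
    Z_T = g_T - c + Z_{T-1} \circ \tau, \qquad T \geq 1.
\end{equation}
Since $|g_T| \leq G < \infty$, the event $A = \{\sup_T Z_T = \infty\}$ agrees a.s.\ with $\tau^{-1}A$. By ergodicity, $\Prob(A)$ is $0$ or $1$.

Let $M_n = \max(Z_0, \dots, Z_n)$, which is nonnegative and integrable, and let $N_n$ be the first index attaining this maximum. With the convention $g_0 := c$, we have
\begin{equation*}
    M_n \leq g_{N_n} - c + M_n \circ \tau.
\end{equation*}
Indeed, if $N_n \geq 1$ this follows from (\ref{eq:recursion}) at $T = N_n$, and if $N_n = 0$ it says $0 \leq M_n \circ \tau$. On taking expectations, the two maxima cancel by stationarity, leaving
\begin{equation}
\label{eq:key}
    c \leq \E{g_{N_n}} \quad \text{for every } n.
\end{equation}

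Suppose that $\Prob(A) = 1$. Then $Z_{N_n} = M_n \to \infty$, which forces $N_n \to \infty$, and so $g_{N_n} \to g$ a.s. As $|g_{N_n}| \leq G + |c|$, dominated convergence turns (\ref{eq:key}) into $c \leq \Lbar$, a contradiction.

Thus $Z_T$ is a.s.\ bounded above, so $\limsup_T L_T \leq c$ a.s. Letting $c$ decrease to $\Lbar$ along a sequence gives $\limsup_T L_T \leq \Lbar$ a.s. The same argument applied to $-S_T$, $-g_T$ and $-\Lbar$ gives $\liminf_T L_T \geq \Lbar$ a.s. Hence $L_T \to \Lbar$ a.s.

\paragraph{Step 3 -- Uniform convergence}
By (\ref{eq:R1}), each $L_T$ is $K$-Lipschitz in $\theta$, and by (\ref{eq:limit}) so is $\Lbar$. Given $\delta > 0$, compactness provides a finite set $F \subset \Theta$ with a point within distance $\delta$ of every $\theta \in \Theta$. Therefore
\begin{equation*}
    \sup_{\theta \in \Theta} |L_T(\theta) - \Lbar(\theta)|
    \leq 2K\delta + \max_{\theta \in F} |L_T(\theta) - \Lbar(\theta)|.
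\end{equation*}
The last term tends to zero a.s.\ by Step~2. Taking $\delta = 1, \frac12, \frac13, \dots$ proves (\ref{eq:uniform}). \hfill $\blacksquare$

\medskip
\noindent\textit{Remark (not needed above):}
If Birkhoff's theorem is taken for granted, (\ref{eq:g}) gives an even briefer Step~2, still without negative times. By (\ref{eq:S1}) and (\ref{eq:R2}), $g_k \to g$ geometrically in $L^2$, so $B = \sum_{k \geq 1} \|g_k - g\|_{L^2}$ is finite. Iterating (\ref{eq:g}) gives $S_T = \sum_{k=0}^{T-1} g_{T-k} \circ \tau^k$, so $R_T = S_T - \sum_{k=0}^{T-1} g \circ \tau^k$ satisfies $\|R_T\|_{L^2} \leq B$. Then $\sum_T (R_T/T)^2$ has finite mean, and $R_T/T \to 0$ a.s. Birkhoff's theorem, which states that $\frac1T \sum_{k=0}^{T-1} g \circ \tau^k \to \E{g}$ a.s.\ for integrable $g$ and ergodic $\tau$, now yields $L_T \to \Lbar$ a.s.

\end{document}
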